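# Gluing Planar Affine Charts under Gaussian Noise: A Logarithmic Overlap Threshold for the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain decomposition methods for manifold learning embed overlapping subdomains separately, each up to an unknown affine map, and then glue the pieces. We study how much overlap this requires in intrinsic dimension two. We assume that the $K$ subdomains form a well-conditioned square array, that neighbors share about $m\le K$ points, and that the local coordinates carry independent Gaussian errors of known size $\sigma\le1$. Put $s=\sigma/\sqrt m$. We prove that every gluing method has worst-case error at least $c\min\{1,sK^{cs^2}\}$. Conversely, if $m\ge C\sigma^2\log K$, a randomized recursive algorithm attains error $Cs$ in linear time. Thus the parametric rate $s$ becomes attainable at an overlap of order $\sigma^2\log K$, and no method is uniformly consistent when the overlap is below $c\sigma^2\log K/\log\log K$.

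## 1 Introduction

Let $x_1,\dots,x_N$ be samples from a surface with unknown parameters $\tau_1,\dots,\tau_N\in\mathbb R^2$. Methods such as LTSA [14] aim to recover these parameters up to an affine map. Zhang and Zha [15] proposed running such a method on overlapping subdomains $I_v\subset\{1,\dots,N\}$ and gluing the results. We model the input of the gluing stage as

$$y_{vi}=F_v\tau_i+c_v+\sigma\epsilon_{vi},\qquad i\in I_v, \tag{1.1}$$

where the nonsingular matrices $F_v$ and the vectors $c_v$ are unknown, and the $\epsilon_{vi}$ are independent standard Gaussian vectors.

It is shown in [15] that three noncollinear common points suffice to glue two exact planar embeddings. The error bounds there concern two subdomains and perturbations smaller than a spectral gap, while many subdomains are treated experimentally. Exact recovery from many subdomains was later studied in [6, 13]. For charts known up to rigid motions, stability bounds appear in [4, 8], with constants depending on the spectrum of a matrix associated with the decomposition. These results do not say how far a domain can be subdivided before the information needed to reassemble it is lost.

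This paper addresses that question. One interface with $m$ common points can be solved to accuracy $s=\sigma/\sqrt m$. We show that a whole array of $K$ subdomains can be glued to this same accuracy, in linear time, while $s^2\log K$ is below a small constant. Beyond that range, the error of every method grows at least like a power of $K$ until it reaches order one. This includes methods that solve a global eigenvalue problem. The growth is a nonlinear effect, and it is absent from the linearized error recursion.

The closest statistical work we know is that of Abbe et al. [1] on synchronization over compact groups on grids. They prove that the relative rotation of two distant sites of a planar grid cannot be recovered under smooth noise. That obstruction already occurs in a linear model, and it concerns individual sites. Our lower bound concerns the overall shape of the point set, which the linearized problem determines to accuracy $s$ for every $K$.

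Three ingredients are borrowed. Removing bias by adding imaginary noise comes from the measurement error literature [10, 11]. Our coarsening step is a form of block averaging for lattice gauge fields [2]. Turning a signed measure into two priors with nearly equal mixtures follows the moment matching method [9].

Section 2 states the result. Sections 3 and 4 describe and analyze the algorithm. Section 5 constructs tiny deformations that imitate a large one, and section 6 derives the lower bound from them.

NOTATION. The vector of ones is $e$. For $T=[\tau_1,\dots,\tau_N]$ we put $\mathcal S(T)=\operatorname{span}([e,T^T])$. As in [15], the distance $\operatorname{dist}$ between subspaces is the spectral norm of the difference of their orthogonal projectors. We write $\|\cdot\|_p$ for $L^p$ norms and $B(y,r)$ for a disc. The positive constants $c,C$ may change from line to line and depend only on the parameter $\kappa$ introduced below.

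## 2 The Main Theorem

Let $L=2^\ell$, $K=L^2$ and $h=1/L$. The subdomains $I_v$ are indexed by $v\in\{0,\dots,L-1\}^2$ and cover $\{1,\dots,N\}$. Fix $\kappa\ge2$. A configuration $(\tau_i,F_v,c_v)$ is *$\kappa$-regular* if the following hold.

- **(R1)** We have $|I_v|\le\kappa m$. There is a $\kappa$-bi-Lipschitz map $\Psi:[0,1]^2\to\mathbb R^2$ such that $|\tau_i-z_v|\le\kappa h$ for $i\in I_v$, where $z_v=\Psi(hv)$.
- **(R2)** We have $\|F_v\|\le\kappa/h$ and $\|F_v^{-1}\|\le\kappa h$.
- **(R3)** For grid neighbors $u,v$, we have $|I_u\cap I_v|\ge m$, and the empirical covariance matrix of the $\tau_i$ with $i\in I_u\cap I_v$ is at least $(h/\kappa)^2I$.

Each local embedding thus has size of order one, and $\sigma$ is its relative error. Overlapping squares of side $2h$ containing evenly spread points are an example.

For given index sets and noise level, define the minimax error

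$$\mathcal R=\inf_{\hat T}\ \sup\ \mathbb E\operatorname{dist}\big(\mathcal S(\hat T),\mathcal S(T)\big).$$

The supremum is over $\kappa$-regular configurations. The infimum is over all estimators based on (1.1), possibly randomized.

**Theorem 2.1** *There are $c,C,K_0$, depending only on $\kappa$, with the following property. Let $K\ge K_0$, $3\le m\le K$, $0<\sigma\le1$ and $s=\sigma/\sqrt m$. Suppose that the index sets admit a $(\kappa/2)$-regular configuration.*

*(i) We have*
$$\mathcal R\ge c\min\{1,\ sK^{cs^2}\}.$$

*(ii) If $s^2\log K\le c$, the algorithm of section 3 has expected error at most $Cs$ on every $\kappa$-regular configuration. It uses $O(N)$ arithmetic operations and Gaussian draws.*

**Corollary 2.2** *Under the same assumptions:*

*(a) If $m\ge C\sigma^2\log K$, then $cs\le\mathcal R\le Cs$. If $s\to0$ and $m=o(\sigma^2\log K)$, then $\mathcal R/s\to\infty$.*

*(b) If $m\le c\sigma^2\log K/\log\log K$, then $\mathcal R\ge c$. In particular this holds for any fixed $m$ and $\sigma$ once $K$ is large.*

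*Proof.* Part (a) is immediate. In (b) we have $K^{cs^2}\ge\log K$ and $s\ge(\log K)^{-1/2}$, so the minimum in (i) equals one. ∎

The threshold for the rate $s$ is therefore determined up to constants. The threshold for consistency is determined up to a factor $\log\log K$, and we do not close that gap. The independence in (1.1) is an assumption: local embeddings computed from one common noisy sample can have dependent errors, which the theorem does not cover.

Both parts of the proof use the following fact. We translate the parameter plane so that $\Psi(0)=0$.

**Lemma 2.3** *In a $\kappa$-regular configuration with $K\ge K_0$, we have $cmK\le N\le CmK$. Every polynomial $p$ of degree at most two whose coefficient vector has unit norm satisfies $c\le N^{-1}\sum_ip(\tau_i)^2\le C$.*

*Proof.* The discs $B(z_v,h/2\kappa)$ have disjoint interiors and lie in a fixed bounded region. Hence each point belongs to at most $C$ subdomains, which gives the bounds on $N$.

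If $|p(\tau_i)|\le t$ for some $i\in I_v$, then $|p|\le t+Ch$ on the disc of $v$. By compactness, the area of $\{|p|\le t'\}$ in the bounded region tends to zero with $t'$, uniformly in $p$. So for a small constant $t$ and large $K$, at most half of the points have $|p(\tau_i)|\le t$. The upper bound is clear. ∎

## 3 Computing the Global Embedding

We write affine maps of $\mathbb C^2$ as $3\times3$ matrices with last row $(0,0,1)$. Level $k$ is the grid of side $L/2^k$. Its *edges* are the pairs $(x,x+a)$ with $a\in\{(1,0),(0,1)\}$. A site $X$ of level $k+1$ has four *children*, $2X+\{0,1\}^2$. The sites of level $0$ are the subdomains.

The algorithm attaches to each edge $(x,x')$ a map $g_{xx'}$ from the coordinates of $x'$ to those of $x$. At level $0$ we use the one-sided least squares fit of [15], with one change. That fit is biased, and a bias can double at each level. We therefore add imaginary noise of the same size as the real noise. Holomorphic functions of the resulting data have the mean value property, so we use transposes in place of adjoints until the last step.

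**Algorithm.** [Recursive gluing with imaginary noise]

1. Set $\tilde y_{vi}=y_{vi}+\sqrt{-1}\,\sigma\epsilon'_{vi}$, with new independent standard Gaussian vectors $\epsilon'_{vi}$.

2. For each edge $(u,v)$ of level $0$, let $Y_u$ and $Y_v$ have columns $(\tilde y_{ui},1)$ and $(\tilde y_{vi},1)$, $i\in I_u\cap I_v$. Set $g_{uv}=Y_uY_v^T(Y_vY_v^T)^{-1}$.

3. Go up the levels. For a child $x$ of $X$, let $P_x$ be the product of the $g$'s along the path from $2X$ to $x$ that moves horizontally first, with $P_{2X}=I$. Set
$$g_{X,X+a}=\frac14\sum_{x\text{ child of }X}P_x\,g_{x,x+a}\,g_{x+a,x+2a}\,P_{x+2a}^{-1}.$$

4. Set $\hat H=I$ at the top site and go down by $\hat H_x=\hat H_XP_x$. For each $i$, fix a subdomain $v$ containing it and set $\hat\zeta_i=\hat H_v(y_{vi})\in\mathbb C^2$.

5. Center the $\hat\zeta_i$, and let $U\in\mathbb C^{N\times2}$ be an orthonormal basis for their two coordinate vectors. The rows of $\hat T$ are the two leading left singular vectors of $[\operatorname{Re}U,\operatorname{Im}U]$.

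If a step is undefined, the output is arbitrary. The cost is $O(mK+N)=O(N)$.

## 4 Error Analysis

We measure errors relative to reference maps $H_x$, which are used only in the analysis. At level $0$ let $H_v(y)=F_v^{-1}(y-c_v)$. For the children $x$ of $X$, put $q_x=H_{2X}P_xH_x^{-1}$, let $\bar q_X$ be their average, and set $H_X=\bar q_X^{-1}H_{2X}$. Define

$$I+\xi_{xx'}=H_xg_{xx'}H_{x'}^{-1},\qquad I+\omega_x=\bar q_X^{-1}q_x=H_XP_xH_x^{-1}.$$

Each $q_x$ is a product of at most two factors $I+\xi$, and the four $\omega_x$ sum to zero. Step 3 becomes

$$I+\xi_{X,X+a}=\frac14\sum_x(I+\omega_x)(I+\xi_{x,x+a})(I+\xi_{x+a,x+2a})(I+\omega_{x+2a})^{-1}.$$

This recursion is unchanged by an affine change of coordinates in the parameter plane. Call the edges among the children of $X$ and $X+a$ the *inputs* of $(X,X+a)$. The $\omega$'s cancel to first order, so

$$\xi^{(k)}=A\xi^{(k-1)}+Q^{(k)},\qquad (A\xi)_{X,X+a}=\frac14\sum_x(\xi_{x,x+a}+\xi_{x+a,x+2a}). \tag{4.1}$$

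Here $Q_f$ is a fixed rational function of the errors on the inputs of the edge $f$, and it vanishes to second order at zero.

The operator $A^j$ averages, over $4^j$ starting sites, the sum along a straight path of length $2^j$. An edge lies on at most $2^j$ such paths. Thus $A^j$ has row sums $2^j$ and column sums at most $2^{-j}$. By Schur's test,

$$0\le(A^j)_{ff'}\le2^{-j},\qquad\|A^j\|\le1. \tag{4.2}$$

Without $Q$, centered errors of size $s$ would remain of size $s$ at all levels. The next lemma shows that $Q$ adds only about $s^4$ per level to their variance.

The *coordinates of a site* $X$ of level $k$ are $x\mapsto(x-z_v)/(2^kh)$, where $v$ is a fixed subdomain below $X$.

**Lemma 4.1** *Let $\rho>0$ be a sufficiently small constant, and let $s^2\log K$ be sufficiently small in terms of $\rho$ and $\kappa$. Fix a site $X$ and use its coordinates. There is an event $\mathcal G$ of probability at least $1-CK\exp(-c\rho^2/s^2)$ such that, for every edge $f$ below $X$, the error $\xi_f$ is defined and satisfies $\|\xi_f\|\le\rho$ on $\mathcal G$. Moreover, $\mathbb E[\|\xi_f\|^4;\mathcal G]\le Cs^4$.*

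*Proof.* We use the following standard forms of the Bernstein and sub-Gaussian inequalities [3]. Let $V_f$ be independent centered variables, let $\sum a_f^2\le1$ and $|a_f|\le\alpha$, and let $p\ge2$. Then

$$\Big\|\sum a_fV_f\Big\|_p\le\begin{cases}C(\beta\sqrt p+\alpha p)&\text{if }|V_f|\le1\text{ and }\|V_f\|_2\le\beta,\\ C\beta(\sqrt p+\alpha p)&\text{if }\|V_f\|_r\le\beta r\text{ for all }r\ge2,\\ C\beta\sqrt p&\text{if }\|V_f\|_r\le\beta\sqrt r\text{ for all }r\ge2.\end{cases} \tag{4.3}$$

Write $\epsilon_{vi}+\sqrt{-1}\,\epsilon'_{vi}=Z_{vi}(1)$ for independent complex Brownian motions $Z_{vi}$. Run steps 2 and 3 with noise $Z(t)$, $0\le t\le1$. All errors are rational functions of $Z(t)$ that vanish at $t=0$. By Itô's formula, such a function is a martingale if it is stopped while it is bounded and the inverses defining it exist.

*Level zero.* For $f=(u,v)$, first use coordinates centered at the mean of the overlap and scaled by $1/h$. Consider the matrices $(H_uY_u)(H_vY_v)^T$ and $(H_vY_v)(H_vY_v)^T$, divided by $|I_u\cap I_v|$. The first times the inverse of the second is $I+\xi_f$. At time zero they coincide, and their inverse is bounded by (R3).

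Let $\Delta(t)$ be the pair of their increments. Each entry of $\Delta$ is an average of at least $m$ independent martingales. Each of these is $\sigma$ times a linear form in $Z$ plus $\sigma^2$ times a holomorphic quadratic form, with bounded coefficients. Doob's inequality and (4.3) give

$$\big\|\sup_t\|\Delta(t)\|\big\|_p\le C\big(s\sqrt p+\sigma^2\sqrt{p/m}+\sigma^2p/m\big)\le Cs\sqrt p,\qquad2\le p\le s^{-2}. \tag{4.4}$$

While $\Delta$ is small, $\|\xi_f\|\le C'\|\Delta\|$. This also holds in the coordinates of $X$. Indeed, the change of coordinates turns the displacement $x\mapsto Fx+d$ into $x\mapsto F(x-x_0)+2^{-k}d$, where $k$ is the level of $X$ and $|x_0|\le C$. Let $t_f$ be the first time that $C'\|\Delta\|=\rho$, capped at $1$.

*Stopping at higher levels.* Let $t_f^-$ be the smallest stopping time among the inputs of $f$. Let $t_f$ be the minimum of $t_f^-$ and the first time that $\|\xi_f\|=\rho$. Put

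$$\eta_f(t)=\xi_f(t\wedge t_f),\qquad\eta_f^*=\sup_t\|\eta_f(t)\|,\qquad\tilde Q_f(t)=Q_f(t\wedge t_f^-).$$

The processes $\eta_f$ and $\tilde Q_f$ are bounded centered martingales. They depend only on the noise below the two endpoints of $f$. The edges of a level therefore split into four classes, each consisting of independent variables.

Let $\Sigma_k$ be the covariance matrix of all the real coordinates of $\eta^{(k)}(1)$. By (4.4) and locality, $\|\Sigma_0\|\le C_0s^2$. We prove by induction on $k$ that

$$\text{(a)}\quad\|\eta_f^*\|_p\le C_1s\sqrt p\quad(p\ge2),\qquad\qquad\text{(b)}\quad\|\Sigma_k\|\le2C_0s^2,$$

with $C_0,C_1$ independent of $\rho$. Since $\eta_f^*\le\rho$, only $p\le\rho^2/s^2$ needs attention in (a). At level zero, (a) follows from (4.4).

*Proof of (a).* Let $J=\min\{k,\lceil2\log_2(1/s)\rceil\}$. For $t\le t_f$, iteration of (4.1) gives

$$\xi_f(t)=\big(A^J\eta^{(k-J)}(t)\big)_f+\sum_{j<J}\big(A^j\tilde Q^{(k-j)}(t)\big)_f.$$

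Each term on the right is a martingale on $[0,1]$, so by Doob's inequality it suffices to bound it at time $1$.

If $J=k$, apply the third case of (4.3) to the first term. Otherwise its weights are at most $s^2$, and we apply the first case together with (b). Either way its $L^p$ norm is at most $C_2s\sqrt p$, where $C_2$ does not depend on $C_1$ or $\rho$.

By induction, $\|\tilde Q_{f'}(1)\|_r\le CC_1^2s^2r$ for the edges in the sum. By (4.2) and the second case of (4.3), the sum contributes at most

$$CC_1^2s^2(J\sqrt p+p)\le CC_1^2(sJ+\rho)\,s\sqrt p.$$

Choose $C_1$ large compared with $C_2$ and the constant at level zero, and then take $\rho$ and $s$ small. This proves (a).

Apply Markov's inequality to (a) and (4.4) with $p=c\rho^2/s^2$. The probability that some edge of level at most $k$ has $t_f<1$ is at most

$$CK\exp(-c\rho^2/s^2)\le s^4. \tag{4.5}$$

*Proof of (b).* All variables are now taken at time $1$. Outside the event in (4.5) we have $\eta^{(k)}=A\eta^{(k-1)}+\tilde Q^{(k)}$. Since the variables are bounded, that event changes any of the moments below by $O(s^4)$.

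Let $\Theta_k$ be the array of third moments of the real coordinates of $\eta^{(k)}$. By (a), the entries of $\Theta_k-A^{\otimes3}\Theta_{k-1}$ are $O(s^4)$. By centering and independence, they vanish unless the three edges form a connected set. The array $\Theta_0$ has the same kind of support and has entries $O(s^3)$.

On an array with such support, $(A^j)^{\otimes3}$ multiplies the largest entry by at most $C2^{-j}$. To see this, bound one of the three weights by $2^{-j}$ and apply Cauchy–Schwarz and (4.2) to the other two. Summing over levels, the entries of $\Theta_k$ are $O(2^{-k}s^3+s^4)$.

Up to a cubic remainder, $Q$ is a quadratic form in its inputs. The covariances between $A\eta^{(k-1)}$ and $\tilde Q^{(k)}$ are therefore $O(2^{-k}s^3+s^4)$, while those of $\tilde Q^{(k)}$ itself are $O(s^4)$. The matrix $\Sigma_k-A\Sigma_{k-1}A^T$ has boundedly many nonzero entries in each row. Hence

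$$\|\Sigma_k\|\le\|\Sigma_{k-1}\|+C(2^{-k}s^3+s^4),$$

and summing gives $\|\Sigma_k\|\le C_0s^2+C(s^3+s^4\log K)\le2C_0s^2$.

This completes the induction. Take $\mathcal G$ to be the event that every $t_f$ equals $1$. ∎

*Proof of Theorem 2.1(ii).* Intersect the events of Lemma 4.1 over all sites. The complement has probability at most $CK^2\exp(-c/s^2)\le s$. Since the error is at most one, we may restrict to the intersection, and all norms below are taken on it.

Fix a point $i$, its subdomain $x_0=v$, and the ancestors $x_1,\dots,x_\ell$. Step 4 gives $\hat\zeta_i=H_{x_\ell}^{-1}(\zeta_\ell)$, where

$$\zeta_0=\tau_i+\sigma F_v^{-1}\epsilon_{vi},\qquad\zeta_{k+1}=(I+\omega_{x_k})(\zeta_k).$$

Let $\bar\omega_k$ be the norm of $\omega_{x_k}$ in the coordinates of $x_{k+1}$. The lemma gives $\bar\omega_k\le C\rho$ and $\|\bar\omega_k\|_4\le Cs$. The distances $\delta_k=|\zeta_k-\tau_i|$ satisfy

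$$\delta_{k+1}\le\delta_k+C\bar\omega_k(2^kh+\delta_k).$$

For small $\rho$, induction gives $\delta_k\le2^k(h+\delta_0)$. Substituting this back,

$$\delta_\ell\le\delta_0+C(h+\delta_0)\sum_{k<\ell}2^k\bar\omega_k.$$

Since $\|\delta_0\|_4\le C\sigma h$ and $m\le K$, we obtain $\|\delta_\ell\|_2\le C(\sigma h+s)\le Cs$.

The complex affine map $H_{x_\ell}$ is the same for all points, so it does not affect the range of $U$. Let $P$ be the projector onto the span of the centered true coordinate vectors. By Lemma 2.3, $\|UU^*-P\|$ is at most $C$ times the root mean square of $\delta_\ell$ over the points. Since $P$ is real, the same bound holds with $UU^*$ replaced by

$$\operatorname{Re}(UU^*)=[\operatorname{Re}U,\operatorname{Im}U][\operatorname{Re}U,\operatorname{Im}U]^T.$$

The Davis–Kahan theorem [12], applied to the unit spectral gap of $P$, finishes the proof. ∎

## 5 Hiding a Bend

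Let $\mathbb B$ be the space of symmetric bilinear maps $\mathbb R^2\times\mathbb R^2\to\mathbb R^2$. For a planar diffeomorphism $\phi$, define the $\mathbb B$-valued field

$$\Gamma\phi=(D\phi)^{-1}D^2\phi.$$

We will see in section 6 that this is what affine charts reveal about a deformation $\phi$. The chain rule gives

$$\Gamma(\phi\circ\psi)=\Gamma\psi+\psi^*\Gamma\phi,\qquad\psi^*G=(D\psi)^{-1}(G\circ\psi)[D\psi\,\cdot,D\psi\,\cdot]. \tag{5.1}$$

The bend $\phi_\theta(x_1,x_2)=(x_1,x_2+\theta x_1^2/2)$ has constant field $\Gamma\phi_\theta=\theta G_*$, where $G_*[a,a']=(0,a_1a_1')$.

Let $\square=[0,1]^2$, and let $W$ be white noise on $L^2(\square;\mathbb B)$. The likelihood ratio of the observation $\mu+\bar sW$ against pure noise is

$$\mathcal E(\mu)=\exp\Big(\frac{W(\mu)}{\bar s}-\frac{\|\mu\|_2^2}{2\bar s^2}\Big)=\sum_{j\ge0}\frac{W_j(\mu^{\otimes j})}{j!\,\bar s^j}.$$

Here $W_j$ is the $j$-fold Wiener integral. Integrals of different orders are orthogonal, and $\|W_j(F)\|_2^2=j!\,\|\operatorname{Sym}F\|_2^2$, where $\operatorname{Sym}$ averages over permutations of the factors [7]. The series extends $\mathcal E$ holomorphically to complex $\mu$, with $\|\mathcal E(\mu)\|_2^2=\exp(\|\mu\|_2^2/\bar s^2)$.

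The first-order evidence for a bend is $W(G_*)/\bar s$, which has norm $1/\bar s$. We show that deformations fixing the boundary can imitate all but an exponentially small part of it.

**Theorem 5.1** *There is an absolute constant $C_*$ such that the following holds for all sufficiently small $\bar s$. Put $b=\lceil C_*/\bar s^2\rceil$ and $\gamma=2^{-b}$, and let $n$ be an integer with $1\le n\le\log_2(1/\bar s)$. There is a signed measure $\nu$, of total mass zero and total variation $\|\nu\|\le\gamma^{-3n}$, such that*

$$\Big\|\frac{W(G_*)}{\bar s}-\int\mathcal E(\Gamma\psi)\,d\nu(\psi)\Big\|_2\le\frac{2^{1-n}}{\bar s}.$$

*It is carried by smooth maps $\psi$ that equal the identity near $\partial\square$ and satisfy*

$$\|D\psi-I\|_\infty\le\bar s,\qquad\|\Gamma\psi\|_2\le\bar s,\qquad\|D^2\psi\|_\infty^2+\|D^3\psi\|_\infty\le\gamma^{-4n}. \tag{5.2}$$

*Proof.* The letter $M$ denotes any quantity bounded by $\exp(C\log^C(1/\bar s))$. Examples are $n!$, $b^n$, $\bar s^{-n}$, and the $n$-th power of an earlier $M$. Every such quantity satisfies $M\sqrt\gamma\to0$ as $\bar s\to0$.

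*Step 1: a pair of vector fields with prescribed mean effect.* The derivative of $(\mathrm{id}+tw)^*G$ at $t=0$ is

$$\mathcal L_wG=(w\cdot\nabla)G-(Dw)G+G[Dw\,\cdot,\cdot]+G[\cdot,Dw\,\cdot].$$

Let $\chi(x)=\exp(-1/(1-|x|^2))$ on the unit disc and zero elsewhere. Its derivatives of order at most $n+7$ are bounded by $M$. Put $w=(-\partial_2\chi,\partial_1\chi)$.

Take $G=D^2u$ for a smooth vector field $u$. Since $\operatorname{div}w=0$, the first, third and fourth terms of $\mathcal L_wD^2u$ integrate to zero. Three integrations by parts in the second term give

$$\int\mathcal L_wD^2u=\int(\operatorname{div}u)\,D^2w.$$

Let $\mathbb B_0\subset\mathbb B$ be the four-dimensional space of tensors $D^2(-\partial_2p,\partial_1p)$, where $p$ is a homogeneous cubic. It contains $G_*$ and all values of $D^2w$.

For $0\ne G'\in\mathbb B_0$, the function $\langle G',D^2w\rangle$ is a nonzero constant-coefficient operator applied to $\chi$. By the Fourier transform it is nonzero. Hence $G'\mapsto\int\langle G',D^2w\rangle D^2w$ is positive definite on $\mathbb B_0$. Also, $\langle G',D^2w\rangle$ is the divergence of a field built from second derivatives of $\chi$.

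It follows that there is a linear map $G\mapsto u_G$ from $\mathbb B_0$ to such fields with

$$\int\Lambda(\zeta)G\,d\zeta=G,\qquad\text{where }\Lambda(\zeta)G=(\mathcal L_wD^2u_G)(\zeta). \tag{5.3}$$

*Step 2: chains of discs.* Let $\mathcal D_i=\{2^{-l}:(2i-1)b<l\le2ib\}$, a set of $b$ radii. A chain of length $j\le n$ consists of radii $r_i\in\mathcal D_i$ and centers

$$y_1\in[3\gamma,1-3\gamma]^2,\qquad y_i=y_{i-1}+r_{i-1}o_i,\quad o_i\in B(0,1)\quad(2\le i\le j).$$

Note that $r_i\le\gamma r_{i-1}$. Put $G_1=G_*$ and $G_i=D^2w(o_i)$ for $i\ge2$, and define

$$u_i(x)=r_iu_{G_i}\Big(\frac{x-y_i}{r_i}\Big),\qquad w_i(x)=r_iw\Big(\frac{x-y_i}{r_i}\Big).$$

These fields are supported in the interior of $\square$. For a quantity $F$ depending on the chain, write

$$\langle F\rangle_j=b^{-j}\sum_{r_1,\dots,r_j}\frac1{r_j}\int F\,dy_1\,do_2\cdots do_j.$$

If a specified one of the fields $F_1,\dots,F_l$ is always supported in $B(y_j,2r_j)$, then

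$$\|\langle F_1\otimes\cdots\otimes F_l\rangle_j\|_2\le C^j\sup\prod_i\|F_i\|_2. \tag{5.4}$$

Indeed, fix the radii, the $o_i$ and the spatial arguments. The integrand vanishes unless $y_1$ lies in a disc of radius $2r_j$. Cauchy–Schwarz in $y_1$ then gains a factor $Cr_j$, which cancels $1/r_j$.

List the fields $u_1,\dots,u_j,w_j$ as $U_1,\dots,U_{j+1}$, and assign the radius $r_{j+1}=r_j$ to the last one. Define

$$\psi_t=(1+t_{j+1}U_{j+1}\cdot\nabla)\cdots(1+t_1U_1\cdot\nabla)\,\mathrm{id}.$$

Modulo the squares $t_i^2$, this is $(\mathrm{id}+t_1U_1)\circ\cdots\circ(\mathrm{id}+t_{j+1}U_{j+1})$. So by (5.1), for $S=\{i_1<\dots<i_l\}$, the coefficient of $\prod_{i\in S}t_i$ in $\Gamma\psi_t$ is

$$\Gamma_S=\mathcal L_{U_{i_l}}\cdots\mathcal L_{U_{i_2}}D^2U_{i_1}.$$

We have $|D^aU_i|\le Mr_i^{1-a}$ for $a\le n+5$, and the radii are nonincreasing. Leibniz's rule therefore gives $|\Gamma_S|\le M/r_{i_1}$. Since $\Gamma_S$ is supported in a disc of radius $r_{i_l}$,

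$$\|\Gamma_S\|_2\le Mr_{i_l}/r_{i_1}. \tag{5.5}$$

The corresponding coefficient of $\psi_t$ is supported in the same disc, and its derivatives of order $a\le3$ are at most $Mr_{i_l}^{1-a}$. Consequently (5.2) holds for $\psi_t$ whenever all $|t_i|\le\varrho$, for a suitable $\varrho=1/M$. This is true for complex $t$ as well.

*Step 3: telescoping.* Let $\Pi_0=G_*$ on $\square$, and put

$$\Pi_j=\langle D^2u_1\otimes\cdots\otimes D^2u_j\otimes D^2w_j\rangle_j,\qquad\mathcal Z_j=\bar s^{-j-1}W_{j+1}(\Pi_j).$$

Differentiating the series for $\mathcal E$ gives

$$\mathcal U_j:=\big\langle\partial_{t_1}\cdots\partial_{t_{j+1}}\mathcal E(\Gamma\psi_t)|_{t=0}\big\rangle_j=\sum_{\mathcal P}\bar s^{-|\mathcal P|}W_{|\mathcal P|}\Big(\Big\langle\bigotimes_{S\in\mathcal P}\Gamma_S\Big\rangle_j\Big),$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,j+1\}$.

By (5.5), $\|\Gamma_S\|_2\le M\gamma$ unless $S$ is a singleton or $\{j,j+1\}$. The block containing $j+1$ always supplies the support condition in (5.4). Thus all but two partitions contribute at most $M\gamma$ in total. The partition into singletons contributes $\mathcal Z_j$.

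The remaining partition has the block $\{j,j+1\}$ and otherwise only singletons. For $j\ge2$, a change of variables and (5.3) give

$$\begin{aligned}\frac1{r_j}\int\mathcal L_{w_j}D^2u_j(x)\,do_j&=\frac1{r_{j-1}^2}\int\Lambda(\zeta)\,D^2w\Big(\frac{x-y_{j-1}-r_j\zeta}{r_{j-1}}\Big)d\zeta\\&=\frac{D^2w_{j-1}(x)+\beta(x)}{r_{j-1}}.\end{aligned}$$

The error $\beta$ is supported in $B(y_{j-1},2r_{j-1})$ and is bounded by $C\gamma/r_{j-1}$, so $\|\beta\|_2\le C\gamma$. By (5.4), this partition contributes $\mathcal Z_{j-1}$ up to an error $M\gamma$.

For $j=1$ the same computation is made in $y_1$. It gives a bounded field that equals $G_*$ except within distance $4\gamma$ of $\partial\square$. In all cases, therefore, $\|\mathcal U_j-\mathcal Z_j-\mathcal Z_{j-1}\|_2\le M\sqrt\gamma$. Taking the alternating sum,

$$\Big\|\mathcal Z_0-\sum_{j=1}^n(-1)^{j-1}\mathcal U_j\Big\|_2\le\|\mathcal Z_n\|_2+M\sqrt\gamma. \tag{5.6}$$

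*Step 4: the last term is small.* Consider $\Pi_n(x_1,\dots,x_n,x)$, where $x$ is the argument of $D^2w_n$. Its integrand vanishes unless $|x_i-x|\le3r_i$ for all $i$ and $y_1$ lies in a disc of radius $r_n$. Hence

$$|\Pi_n|\le C^n\prod_{i=1}^nk_i(x_i-x),\qquad k_i(y)=\frac1b\sum_{r\in\mathcal D_i}\frac{\mathbf 1\{|y|\le3r\}}r.$$

In the plane, the different scales contribute equally and are nearly orthogonal:

$$\|k_i\|_2^2=\frac{9\pi}{b^2}\sum_{r,r'\in\mathcal D_i}\frac{\min(r,r')}{\max(r,r')}\le\frac{27\pi}b.$$

So $\|\Pi_n\|_2\le(C/\sqrt b)^n$ with an absolute constant $C$.

We must avoid losing a factorial in $W_{n+1}$. Let $\Pi'$ be the restriction of $\Pi_n$ to the region

$$\gamma^{2i+1/2}\le|x_i-x|\le3\gamma^{2i-1},\qquad i=1,\dots,n.$$

Since $k_i\le2\gamma^{-2i}$, we have $\|\Pi_n-\Pi'\|_2\le M\sqrt\gamma$.

At most two orderings of any $n+1$ points lie in this region. Indeed, if $n\ge2$, then $x_1$ is the unique point farthest from its nearest neighbor. Remove it and repeat until two points remain. Thus at most two permuted copies of $\Pi'$ overlap at any point, and $\|W_{n+1}(\Pi')\|_2^2\le2\|\Pi'\|_2^2$. For $C_*$ large enough,

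$$\|\mathcal Z_n\|_2\le\frac{\sqrt2}{\bar s}\Big(\frac C{\bar s\sqrt b}\Big)^n+M\sqrt\gamma\le\frac{\sqrt2\,2^{-n}}{\bar s}+M\sqrt\gamma. \tag{5.7}$$

*Step 5: replacing derivatives by measures.* Put $d=3nb$. Bernstein's polynomial inequality [5] states that $|p'(0)|\le(2d/\varrho)\max_{[-\varrho/2,\varrho/2]}|p|$ for polynomials of degree at most $d$. By Hahn–Banach, there is a signed measure $\nu_0$ on this interval with $\|\nu_0\|\le2d/\varrho$ and $\int p\,d\nu_0=p'(0)$ for these polynomials. In particular, its total mass is zero.

The function $t\mapsto\mathcal E(\Gamma\psi_t)$ is holomorphic, with norm at most $2$, on the polydisc of radius $\varrho$. Its coefficient of $t^a$ thus has norm at most $2\varrho^{-|a|}$. Integration against $\nu_0^{\otimes(j+1)}$ reproduces the mixed derivative at zero with error at most

$$2\|\nu_0\|^{j+1}\sum_{a:\ \max_ia_i>d}2^{-|a|}\le M\gamma^{3n}.$$

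Push $\nu_0^{\otimes(j+1)}$ forward by $t\mapsto\psi_t$, apply $\langle\cdot\rangle_j$, and sum over $j$ with signs $(-1)^{j-1}$. Call the result $\nu$.

The total weight of $\langle\cdot\rangle_j$ is at most $M\gamma^{-2n}$. So $\|\nu\|\le M\gamma^{-2n}\le\gamma^{-3n}$, and $\int\mathcal E(\Gamma\psi)\,d\nu$ differs from the alternating sum in (5.6) by at most $M\gamma^n$. Combine this with (5.6) and (5.7). The error terms are absorbed because $2^{-n}/\bar s\ge1$. ∎

## 6 Partitioning the Domain into Cells

We now prove Theorem 2.1(i). The measure $\nu$ has large total variation, so it cannot be used directly as a difference of priors. We use it independently in many small cells, each of which sees only a small part of the bend.

**Reduction to white noise.** Fix a $(\kappa/2)$-regular configuration. Its points and the discs $B(z_v,h/2\kappa)$ lie in a square $\Omega=[-C,C]^2$. Let $\phi$ be smooth, with $\|D\phi-I\|\le1/(4\kappa^2)$ on $\Omega$. Replace $\tau_i$ by $\phi(\tau_i)$, replace $\Psi$ by $\phi\circ\Psi$, and replace the chart of $v$ by

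$$\tau\mapsto F_v\big(z_v+D\phi(z_v)^{-1}(\tau-\phi(z_v))\big)+c_v.$$

The new configuration is $\kappa$-regular. Conditions (R1) and (R2) are immediate. For (R3), the standard deviation of an overlap in any direction was at least $2h/\kappa$, and it changes by at most $h/(4\kappa)$.

Let $\bar\Gamma_v$ be the average of $\Gamma\phi$ over $B(z_v,h/2\kappa)$, and put $\|\phi\|_*=\|D^3\phi\|_\infty+\|D\Gamma\phi\|_\infty$. By Taylor's formula, the new mean of $y_{vi}$ is

$$F_v\tau_i+c_v+\tfrac12F_v\bar\Gamma_v[\tau_i-z_v,\tau_i-z_v]+O(h^2\|\phi\|_*).$$

The terms containing $\bar\Gamma_v$ define a linear operator $\mathcal A$ applied to $\Gamma\phi$, and $\mathcal A$ does not depend on $\phi$. The discs are disjoint, so

$$\|\mathcal A\Gamma\phi\|^2\le Cm\sum_vh^2|\bar\Gamma_v|^2\le Cm\|\Gamma\phi\|_2^2.$$

The same estimate holds for any field in place of $\Gamma\phi$. Set $\bar s=c_1s$, with $c_1$ so small that $\bar s\|\mathcal A\|\le\sigma$ and Theorem 5.1 applies.

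Given the observation $\Gamma\phi+\bar sW$ on $\Omega$, apply $\mathcal A$, add the original means, and add independent Gaussian noise of covariance $\sigma^2I-\bar s^2\mathcal A\mathcal A^*$. This simulates the data of the new configuration, with error in total variation at most

$$C\sqrt{mK}\,h^2\|\phi\|_*/\sigma=Ch\|\phi\|_*/s. \tag{6.1}$$

**The two priors.** With $b$ and $\gamma$ as in Theorem 5.1, and a small constant $c_2$, put

$$n=\min\Big\{\big\lfloor\log_2(1/\bar s)\big\rfloor,\ \Big\lfloor\frac{\log_2L}{48b}\Big\rfloor\Big\},\qquad\theta=c_2\bar s\,2^n.$$

Then

$$c\min\{1,sK^{cs^2}\}\le\theta\le c_2. \tag{6.2}$$

If $n=0$, let prior $0$ be $\phi=\mathrm{id}$ and let prior $1$ be $\phi=\phi_\theta$. The error (6.1) vanishes for both. The two white noise laws have total variation distance at most $C\theta/\bar s\le1/8$.

Suppose now that $n\ge1$. Then $\bar s\ge c/\sqrt{\log L}$ and $\gamma^{-n}\le L^{1/48}$. Divide $\Omega$ into $q^2$ equal square cells, where $q=\lceil L^{1/8}\rceil$, and let $\lambda$ be their side. Rescaling a cell to $\square$ multiplies $\Gamma$ by $\lambda$. In dimension two this preserves its $L^2$ norm, and hence the noise level. In a rescaled cell the bend has field $\delta G_*$, where $\delta=\theta\lambda$.

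Write $\nu=\frac12\|\nu\|(\nu_+-\nu_-)$ with probability measures $\nu_\pm$, and set $\alpha=\delta\|\nu\|/2\le CL^{-1/16}$. The priors are as follows.

- **Prior 0.** Independently in each cell, let $\psi$ be a rescaled draw from $\nu_+$ with probability $\alpha$, and the identity otherwise. Take $\phi=\psi$.
- **Prior 1.** Do the same with $\nu_-$, and take $\phi=\phi_\theta\circ\psi$.

The pieces join smoothly. By (5.2), both priors satisfy $\|D\phi-I\|\le1/(4\kappa^2)$ when $c_1$ and $c_2$ are small. Also $\|\phi\|_*\le C\lambda^{-2}\gamma^{-4n}\le CL^{1/3}$, so (6.1) is at most $1/8$ for $K\ge K_0$.

**The priors are hard to distinguish.** By (5.1), the likelihood ratios in one cell against pure noise are

$$\begin{aligned}\mathcal M_0&=1-\alpha+\alpha\int\mathcal E(\Gamma\psi)\,d\nu_+,\\ \mathcal M_1&=(1-\alpha)\,\mathcal E(\delta G_*)+\alpha\int\mathcal E(\Gamma\psi+\delta\psi^*G_*)\,d\nu_-.\end{aligned}$$

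On the ball $\|\mu\|_2\le2\bar s$, the map $\mathcal E$ is $(C/\bar s)$-Lipschitz, and $\|\mathcal E(\mu)-1-W(\mu)/\bar s\|_2\le C\|\mu\|_2^2/\bar s^2$. Since $\alpha(\nu_+-\nu_-)=\delta\nu$, we have in $L^2$

$$\mathcal M_1-\mathcal M_0=\delta\Big(\frac{W(G_*)}{\bar s}-\int\mathcal E(\Gamma\psi)\,d\nu\Big)+O\Big(\frac{\delta^2}{\bar s^2}+\frac{\alpha\delta}{\bar s}\Big).$$

For $K\ge K_0$ the remainder is at most $\delta$. Theorem 5.1 therefore gives $\|\mathcal M_1-\mathcal M_0\|_2\le3\delta2^{-n}/\bar s=3c_2\lambda$.

Since $\mathcal M_0\ge1/2$, the $\chi^2$ divergence in one cell is at most $18c_2^2\lambda^2$. The cells are independent and $q\lambda\le C$, so the total divergence is at most $\exp(Cc_2^2)-1$. For small $c_2$, the two white noise laws are thus within $1/8$ in total variation. Including the simulation errors (6.1), the two laws of the data (1.1) are within $1/2$. This conclusion holds for $n=0$ as well.

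**The embeddings are far apart.** Let $\mathcal S_0$ and $\mathcal S_1$ be the subspaces associated with the points $\tau_i$ and $\phi_\theta(\tau_i)$. Lemma 2.3, applied to $x_2+\theta x_1^2/2$ minus an arbitrary affine function, gives $\operatorname{dist}(\mathcal S_0,\mathcal S_1)\ge c_3\theta$.

If $n=0$, the true subspace under prior $j$ is $\mathcal S_j$. If $n\ge1$, the map $\psi$ moves each point by at most $C\lambda$. By the same lemma, the true subspace is then within $C\lambda$ of $\mathcal S_j$. This is at most $c_3\theta/6$ for $K\ge K_0$, because $\lambda\le CL^{-1/8}$ and $\theta\ge c/\sqrt{\log L}$.

Given any estimator, test between the priors by choosing whichever of $\mathcal S_0,\mathcal S_1$ is closer to $\mathcal S(\hat T)$. Under one of the priors this test fails with probability at least $1/4$. When it fails, the estimation error is at least $c_3\theta/3$. Hence $\mathcal R\ge c_3\theta/12$, and (6.2) proves Theorem 2.1(i). ∎
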